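# The Worst-Case Penalty Depth of Compressed Annealing on Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed annealing replaces constraints by a penalty and raises the penalty multiplier, called pressure, as the temperature falls. Ohlmann, Bean and Henderson showed that its convergence is governed by the penalty depth of the deepest nonglobal local minimum. We ask how large this depth can be. We consider feasible, bounded integer programs with an arbitrary objective and $m$ linear equations or inequalities, in which a move changes one variable by one and each column of the constraint matrix has Euclidean norm at most one. For the quadratic penalty, the supremum of the depth is exactly $(m+3)/4$. For the penalty that charges the largest violation, the depth is at most 200, whatever the numbers of variables and constraints. Both bounds come from versions of the Steinitz lemma in which a vector may be removed and added again, and the second strengthens the recently proved Komlós conjecture. The consequences for annealing concern convergence in the limit, and we make no claim about running time.

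**Keywords:** simulated annealing, penalty methods, integer programming, Steinitz lemma, discrepancy.

## 1 Introduction

We study problems of the form

$$
\begin{array}{lll}
\mathbf{IP} & \text{minimize} & f(x)\\
& \text{subject to:} & Ax\in K,\\
& & x\in\mathcal S,
\end{array}
$$

where $\mathcal S\subset\mathbb Z^n$ is a finite product of integer intervals, $f$ is any real function on $\mathcal S$, $A$ is a real $m\times n$ matrix, and $K\subseteq\mathbb R^m$ is closed and convex. Any system of $m$ linear equations and inequalities has this form, with $K$ a product of intervals. We always assume that **IP** is feasible.

Changing one variable usually destroys feasibility. Compressed annealing therefore searches all of $\mathcal S$, using the function $f+\lambda p$, where $p$ measures violation and the pressure $\lambda$ increases without bound. Ohlmann, Bean and Henderson (2004), extending Hajek (1988), found a necessary and sufficient condition for convergence in probability to the set of global minima. The dominant quantity in their condition is the *penalty depth* $P^*$. This is the additional violation that the search must accept in order to leave the worst local minimum.

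Their theorem treats $P^*$ as given, and they suggest approximating it as a guide to choosing schedules. We ask how large $P^*$ can be when the constraints are linear. Two feasible solutions may differ in every variable, and changing the variables in an arbitrary order can build up a violation proportional to $n$. We show that $P^*$ nevertheless has sharp bounds that involve neither $n$ nor $f$.

### 1.1 Penalty Depth and Vector Balancing

Let $a_1,\dots,a_n\in\mathbb R^m$ have Euclidean norm at most one and sum to zero. The lemma of Steinitz (1913) orders these vectors so that the partial sums are bounded in terms of $m$ alone, and Grinberg and Sevast'yanov (1980) obtained the bound $m$. Eisenbrand and Weismantel (2020) apply the lemma to integer programming. An ordering describes a route between two solutions that changes each variable once, so bounds for orderings yield bounds on penalty depth.

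In the Euclidean norm, Banaszczyk (2012) proved the bound $O(\sqrt m+\sqrt{\log n})$, and OpenAI (2026) has announced $O(\sqrt m)$. The classical lower bound is $\frac12\sqrt{m+3}$ (Damsteeg and Halperin, 1950; Grinberg and Sevast'yanov, 1980). It is exact in the plane (see Banaszczyk, 1987). We know of no matching upper bound for any $m\ge3$.

In the maximum norm, the Komlós conjecture asserts that vectors of Euclidean norm at most one have a signed sum bounded by an absolute constant. Guo, Fang and Lu (2026a) proved it, Karingula and Lovett (2026) gave an elementary proof, and Guo, Fang and Lu (2026b) gave an algorithmic one. These results produce a single good vertex of the cube and do not connect one good vertex to another.

For orderings, the best maximum-norm bounds that we know in the literature are the $O(\sqrt m)$ above and the $O(\sqrt{\log n})$ of Banaszczyk (2012); see Bansal and Nikolov (2026, §5.5.1). The usual way to obtain an ordering is to find signs that balance every prefix of a fixed sequence (Chobanyan, 1994). That approach cannot give a constant, because Kintali has shown that such prefix discrepancy is unbounded (see the account in Karingula and Lovett, 2026).

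### 1.2 Motivation for the Results

An annealing process can reverse its moves. The relevant object is thus a walk on the cube $\{0,1\}^n$ from $\mathbf 0$ to $\mathbf 1$, which may add a vector, remove it, and add it again. To our knowledge this version of the Steinitz problem has not been studied. We prove two results about it.

- Some walk keeps the Euclidean norm of the sum at most $\frac12\sqrt{m+3}$. This value is best possible for every $m$.
- Some walk keeps the maximum norm of the sum at most 200, for all $m$ and $n$.

The first result gives the exact value in every dimension, where the results for orderings give the order of magnitude. The second removes all dependence on $m$ and $n$, and it implies the Komlós conjecture. Neither result produces an ordering.

Section 2 fixes notation and recalls the convergence condition. Section 3 states the main result and its consequence for schedules. In §4 we show how to push a continuous path in the cube onto faces of low dimension. We apply this tool to the Euclidean norm in §5 and to the maximum norm in §6. Section 7 completes the proof of the main result.

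## 2 Levels and Depths

Two states of $\mathcal S$ are *neighbors* if they differ by one in a single coordinate. A *walk* is a finite sequence of states in which consecutive states are neighbors. The word *path* always means a continuous curve. We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the largest Euclidean norm of a column of $A$.

For $r\in\{1,2,\infty\}$, let $\operatorname{dist}_r$ denote distance in the $\ell_r$ norm, and put

$$p_r(x)=\operatorname{dist}_r(Ax,K).$$

For linear equations and inequalities, $p_1$ is the total violation, $p_2^2$ is the usual quadratic penalty, and $p_\infty$ is the largest violation.

Fix a penalty $p$ from among $p_1,p_2,p_2^2,p_\infty$. The following definitions are those of Ohlmann et al. (2004). The *level* of $x$ is the pair $(f(x),p(x))$. Levels are compared first by $p$ and then by $f$, so the states at the lowest level form the set $\mathcal G^*$ of optimal solutions of **IP**. A state $x$ is a *local minimum* if no walk from $x$ reaches a lower level without first exceeding the level of $x$.

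For a local minimum $x\notin\mathcal G^*$, consider the walks from $x$ to states of lower level. Let $(f',p')$ be the least possible value of the highest level on such a walk. The *depth pair* of $x$ is

$$(S(x),P(x))=(f'-f(x),\;p'-p(x)).$$

Let $(S^*,P^*)$ be the largest depth pair in the same order, or $(0,0)$ if every local minimum is global. In particular, $P^*$ is the largest value of $P(x)$.

At step $k$, compressed annealing proposes a neighbor $y$ of the current state $x=Y(k)$. The proposal distribution is fixed and gives positive probability to every neighbor. The move is accepted with probability

$$\exp\big(-[f(y)-f(x)+\lambda_k(p(y)-p(x))]^+/\tau_k\big).$$

The temperatures $\tau_k>0$ decrease to zero and the pressures $\lambda_k\ge0$ increase to infinity. Our neighborhoods are symmetric and connected, so Theorem 1 of Ohlmann et al. (2004) applies. It states that

$$
\lim_{k\to\infty}\Pr\{Y(k)\in\mathcal G^*\}=1
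\quad\text{if and only if}\quad
\sum_{k=0}^\infty\exp\big(-[S^*+\lambda_kP^*]^+/\tau_k\big)=\infty. \tag{1}
$$

## 3 The Worst-Case Depth

Let $\bar P_m(p)$ be the supremum of $P^*$ over all feasible instances of **IP** with $m$ rows and $\Delta\le1$. The number of variables, their ranges, the objective and the set $K$ are otherwise unrestricted. For other values of $\Delta$, the supremum scales by $\Delta$, or by $\Delta^2$ for the quadratic penalty.

**Theorem 1.** *For every $m\ge1$, the following statements hold.*

*(a) $\bar P_m(p_2^2)=(m+3)/4$ and $\bar P_m(p_2)=\frac12\sqrt{m+3}$.*

*(b) $1\le\bar P_m(p_\infty)\le200$.*

*(c) $\frac12(m+1)\le\bar P_m(p_1)\le\frac12\sqrt{m(m+3)}$.*

*The lower bounds hold even if the supremum is restricted to binary programs with a linear objective and $m$ equality constraints.*

The two bounds in (c) differ by less than $1/4$. We have not tried to optimize the constant in (b).

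### 3.1 Schedules for a Whole Class of Problems

By (1), a schedule with $\lambda_k/\tau_k=o(\ln k)$ converges on every instance. Theorem 1 shows that the full logarithmic rate is also available for a whole class of instances, and it locates the critical constant.

**Corollary 1.** *Suppose that $\lambda_k/\tau_k\sim(\ln k)/c$ for some $c>0$. If $c>\bar P_m(p)$, compressed annealing converges in probability to $\mathcal G^*$ on every feasible instance with $m$ rows and $\Delta\le1$. If $c<\bar P_m(p)$, it fails to converge on some such instance.*

*Proof.* If $P^*<c$, choose $c'$ with $P^*<c'<c$. Since $\lambda_k\to\infty$, for large $k$ we have $[S^*+\lambda_kP^*]^+/\tau_k\le c'\lambda_k/\tau_k\le\ln k$. The series in (1) then diverges. If $P^*>c$, the exponent eventually exceeds $(1+\epsilon)\ln k$ for some $\epsilon>0$, and the series converges. $\square$

For example, take the penalty $p_\infty$ and the schedules

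$$\lambda_k=\sqrt{\ln(k+2)},\qquad\tau_k=\frac{201}{\sqrt{\ln(k+2)}}.$$

They give convergence on every feasible instance with $\Delta\le1$, for all $m$, $n$ and $f$.

### 3.2 Outline of Proof

A straight segment between two states never has a larger penalty than both of its ends, because each penalty is a convex function of $Ax$. The difficulty is to replace the segment by a walk.

Rounding arguments in discrepancy theory move one point to the boundary of the cube, along directions in which a potential is concave. Theorem 2 shows that two independent concave directions suffice to move an entire path. The underlying principle is familiar from Morse theory, where critical points of index at least two do not join components (Milnor, 1963). We deform the path one face at a time, as in Federer and Fleming (1960).

For Theorem 3, we begin with a path having at most $m+1$ fractional coordinates, which costs $(m+1)/4$. A natural potential then has two concave directions on all but certain exceptional faces. On an exceptional face, a single correction of size at most $1/2$ supplies two concave directions on every subface. These two costs add to $(m+3)/4$.

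For Theorem 4, we adapt the spectral potential of Guo, Fang and Lu (2026b). Their potential depends on the history of the rounding process. This is an obstacle for paths, because two pieces of a path can reach the same face with different histories. We construct a version that depends only on the current point and face.

## 4 Sliding to the Boundary

Let $Q$ be a convex polytope with affine hull $V$, and let $\partial Q$ be its boundary in $V$. Let $\Phi$ be a continuous real function on an open subset $O$ of $V$. For a fixed $c\in\mathbb R$ and for $t<c$, put

$$
\Omega=\{x\in Q\cap O:\Phi(x)<c\},\qquad Z=\Omega\cap\partial Q,
$$

$$
X_t=\{x\in\Omega:\Phi(x)\le t\},\qquad X_t^-=\{x\in\Omega:\Phi(x)<t\}.
$$

**Theorem 2.** *Suppose that*

*(i) $X_t$ is compact for every $t<c$, and*

*(ii) for every $x\in\Omega$ there are a two-dimensional subspace $E$ parallel to $V$, a number $\kappa>0$, and a ball about $x$ in $V$ within which $\Phi+\kappa|\cdot|^2$ is concave on every plane parallel to $E$.*

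*Then any two points of $Z$ that are joined by a path in $\Omega$ are joined by a polygonal path in $Z$.*

The set $Z$ is open in $\partial Q$, so its components are polygonally connected. We first describe the sublevel sets locally.

**Lemma 1.** *Under the conditions of Theorem 2, let $t<c$ and $x\in X_t$. There is an open ball $U_x$ of $V$, centered at $x$, with the following properties.*

*(a) If $x\notin\partial Q$, then $U_x$ misses $\partial Q$, the point $x$ is in the closure of $X_t^-$, and any two points of $U_x\cap X_t^-$ are joined by a path in $X_t^-$.*

*(b) If $x\in\partial Q$, then $U_x\cap\partial Q$ lies in the component of $Z$ containing $x$. Every point of $U_x\cap X_t^-$ is joined to that component by a path in $X_t^-$.*

*Proof.* Take $E$ and $\kappa$ from (ii). Choose $\rho>0$ so small that the closed ball $\bar U$ of radius $3\rho$ about $x$ lies in $O$ and in the ball of (ii), satisfies $\Phi<c$, and meets no facet of $Q$ that omits $x$. Choose $\delta\in(0,\rho)$ so that

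$$|\Phi(y)-\Phi(y')|<\kappa\rho^2\quad\text{whenever }y,y'\in\bar U\text{ and }|y-y'|\le2\delta.$$

Let $U_x$ have radius $\delta$.

For $y\in U_x$, the function $h\mapsto\Phi(y+h)+\kappa|h|^2$ is concave on $\{h\in E:|h|<2\rho\}$. Let $g_y\in E$ be a supergradient at $h=0$. If $e\in E$ is a unit vector with $\langle g_y,e\rangle\le0$, then

$$\Phi(y+se)\le\Phi(y)-\kappa s^2\qquad(0\le s\le\rho). \tag{2}$$

By the choice of $\delta$, it follows that for every $y'\in U_x$,

$$\Phi<\Phi(y)\quad\text{on the segment }[y+\rho e,\;y'+\rho e]. \tag{3}$$

Because $E$ has dimension two, any two homogeneous weak linear inequalities on $E$ have a common unit solution.

Suppose that $x\notin\partial Q$. Then $\bar U$ lies in the interior of $Q$, and (2) with $y=x$ shows that $x$ is in the closure of $X_t^-$. Given $y,y'\in U_x\cap X_t^-$, choose $e$ with $\langle g_y,e\rangle\le0$ and $\langle g_{y'},e\rangle\le0$. By (2) and (3), the polygon through $y$, $y+\rho e$, $y'+\rho e$, $y'$ lies in $X_t^-$.

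Suppose instead that $x\in\partial Q$. The set $\bar U\cap\partial Q$ is contained in $Z$ and is star-shaped about $x$, so it lies in one component. Let $\nu\ne0$ be an outer normal to $Q$ at $x$, parallel to $V$. Given $y\in U_x\cap X_t^-$, choose $e$ with $\langle g_y,e\rangle\le0\le\langle\nu,e\rangle$. The polygon through $y$, $y+\rho e$, $x+\rho e$ lies in $\bar U$, satisfies $\Phi<t$, and ends outside the interior of $Q$. Stop it when it first meets $\partial Q$. $\square$

*Proof of Theorem 2.* Call a path in $\Omega$ a *bridge* if its ends lie in different components of $Z$. Suppose that a bridge exists, and let $t$ be the infimum over bridges of the maximum of $\Phi$. Then $t<c$, and $t$ is finite by (i).

Each path component of $X_t^-$ meets at most one component of $Z$. Label its points with that component, or with a symbol $*$ if there is none. By Lemma 1, each $x\in X_t$ can be assigned a label $\ell(x)$ with two properties:

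- every point of $U_x\cap X_t^-$ has label $\ell(x)$;
- every point of $U_x\cap\partial Q$ belongs to the component $\ell(x)$.

If $x'\in U_x\cap X_t$, then $\ell(x')=\ell(x)$. For $x'\in\partial Q$, this follows from the second property. Otherwise $U_x\cap U_{x'}$ contains a point of $X_t^-$, and it follows from the first.

Now halve the radius of every ball $U_x$. If two of the halved balls meet, the center of the smaller lies in the original larger ball, so their labels agree. The labels therefore define a locally constant function on the union $U$ of the halved balls. On $U\cap\partial Q$, this function records the component of $Z$. Hence $U$ contains no bridge.

The set $U$ is open and contains $X_t$. By (i), it contains $X_{t'}$ for some $t'\in(t,c)$. But $X_{t'}$ contains a bridge by the definition of $t$, which is a contradiction. $\square$

We need two further lemmas about faces of the cube $[0,1]^n$. For a face $F$, we write $\partial F$ for its relative boundary.

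**Lemma 2.** *Let $\Phi$ be continuous on the affine hull of a face $F$, and concave on every plane parallel to a fixed two-dimensional subspace of directions in $F$. If two points of $\partial F$ are joined by a path in $F\cap\{\Phi<c\}$, then they are joined by a polygonal path in $\partial F\cap\{\Phi<c\}$.*

*Proof.* Choose $\eta>0$ so that $\Phi_\eta(z)=\Phi(z)+\eta\sum_jz_j(1-z_j)$ is less than $c$ on the given path. Apply Theorem 2 to $\Phi_\eta$ with $\kappa=\eta$, and use $\Phi\le\Phi_\eta$ on $F$. $\square$

**Lemma 3.** *Let $F_0$ be a face of the cube and let $d_0\ge0$ be an integer. Suppose that each face $F$ of $F_0$ is assigned a set $\Omega_F\subseteq F$ such that*

*(a) $\Omega_F\cap F'\subseteq\Omega_{F'}$ for every facet $F'$ of $F$, and*

*(b) if $\dim F>d_0$, any two points of $\Omega_F\cap\partial F$ joined by a path in $\Omega_F$ are joined by a polygonal path in $\Omega_F\cap\partial F$.*

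*Then any two vertices joined by a path in $\Omega_{F_0}$ are joined by a path made of finitely many pieces, each lying in $\Omega_F$ for some face $F$ with $\dim F\le d_0$.*

*Proof.* Suppose that the pieces belong to faces of a common dimension $d>d_0$. Merge consecutive pieces that belong to the same face. An endpoint of a piece is now either a vertex or a point shared by two distinct $d$-dimensional faces. It therefore lies in the boundary of the face of that piece.

Use (b) to replace each piece by a polygonal path in $\Omega_F\cap\partial F$. Each segment of the new path lies in some facet $F'$ of $F$, and hence in $\Omega_{F'}$ by (a). This lowers $d$ by one. Start with $d=\dim F_0$ and repeat. $\square$

## 5 Crossing a Quadratic Ridge

In this section and the next, $a_1,\dots,a_n$ are the columns of $A$. The *free set* $J$ of a face consists of the coordinates that vary on it.

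**Theorem 3.** *Suppose that $|a_j|\le1$ for all $j$. Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $\varphi(y)=\operatorname{dist}_2(y,K)^2$. There is a walk in $\{0,1\}^n$ from $\mathbf 0$ to $\mathbf 1$ along which*

$$\varphi(Az)\le\max\{\varphi(0),\varphi(A\mathbf 1)\}+\frac{m+3}{4}.$$

Taking $K=\{0\}$ and $A\mathbf 1=0$ gives the first result announced in §1.2. For the proof, define

$$
\Phi(z)=\varphi(Az)+\sum_{j=1}^n|a_j|^2z_j(1-z_j),\qquad
W=A^{\mathsf T}A-\operatorname{diag}(|a_1|^2,\dots,|a_n|^2).
$$

At the vertices, $\Phi(z)=\varphi(Az)$. The matrix $W$ has zero diagonal and satisfies $W\succeq-I$. The function

$$\varphi(y)-|y|^2=\inf_{b\in K}\big(|b|^2-2\langle y,b\rangle\big)$$

is concave. Consequently,

$$\Phi(z)-z^{\mathsf T}Wz\quad\text{is concave on }\mathbb R^n. \tag{4}$$

In particular, $\Phi$ is concave along each coordinate direction.

**Lemma 4.** *There is a path in $[0,1]^n$ from $\mathbf 0$ to $\mathbf 1$ along which $\Phi\le\max\{\varphi(0),\varphi(A\mathbf 1)\}+(m+1)/4$.*

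*Proof.* The polytope $\{(z,s)\in[0,1]^{n+1}:Az=sA\mathbf 1\}$ has $(\mathbf 0,0)$ and $(\mathbf 1,1)$ as vertices. Join them by a path along its edges.

A point on an edge has at most $m+1$ fractional coordinates. Otherwise the $m$ equations would leave two independent directions in which it could move both ways. Hence the sum in the definition of $\Phi$ is at most $(m+1)/4$ on this path. The first term is bounded by the convexity of $\varphi$. $\square$

**Lemma 5.** *If two vertices of a face $F$ are joined by a path in $F\cap\{\Phi<c\}$, then they are joined by a walk in $F$ along which $\Phi<c+\frac12$.*

*Proof.* We use induction on $\dim F$. The claim is trivial when $\dim F\le1$. Otherwise let $J$ be the free set of $F$, and let $W_J$ be the corresponding principal submatrix.

**Case 1: $W_J$ has at least two nonpositive eigenvalues.**

By (4) and Lemma 2, the two vertices are joined by a polygon $z^0,\dots,z^L$ in $\partial F\cap\{\Phi<c\}$. Each segment $[z^{l-1},z^l]$ lies in some facet $F_l$.

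Starting from $z^l$, move the fractional coordinates to 0 or 1 one at a time, always in a direction in which $\Phi$ does not increase. This is possible by coordinatewise concavity. The resulting path ends at a vertex $x^l$ and stays in every face that contains $z^l$.

Thus $x^{l-1}$ and $x^l$ are joined by a path in $F_l\cap\{\Phi<c\}$. Apply the induction hypothesis to each $F_l$ and concatenate the walks.

**Case 2: $W_J$ has at most one nonpositive eigenvalue.**

Since $W_J$ has trace zero and $W_J\succeq-I$, it has exactly one such eigenvalue, which lies in $[-1,0]$. The spectral decomposition gives

$$W_J=R-uu^{\mathsf T},\qquad R\succeq0,\qquad|u|\le1.$$

The zero diagonal forces $R_{jj}=u_j^2$. It follows that $|R_{jl}|\le|u_ju_l|$, and so $|W_{jl}|\le2|u_ju_l|$ for $j,l\in J$. Put

$$\Psi(z)=\Phi(z)+2\sum_{j\in J}u_j^2z_j(1-z_j).$$

On $F$ we have $\Phi\le\Psi\le\Phi+\frac12$. For distinct $j,l\in J$,

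$$-2u_j^2h_j^2+2W_{jl}h_jh_l-2u_l^2h_l^2\le-2\big(|u_jh_j|-|u_lh_l|\big)^2\le0.$$

By (4), $\Psi$ is therefore concave on every plane spanned by two coordinate directions of $F$.

For each face $F'$ of $F$, take $\Omega_{F'}=F'\cap\{\Psi<c+\frac12\}$. By Lemma 2, these sets satisfy the hypotheses of Lemma 3 with $d_0=1$. We obtain a path along the edges of $F$ on which $\Psi<c+\frac12$. The vertices that it visits form the required walk. $\square$

*Proof of Theorem 3.* Apply Lemma 5 to the path of Lemma 4, with any $c$ greater than the bound in that lemma. There are finitely many vertices, so we may let $c$ decrease to that bound. $\square$

## 6 Holding Every Constraint at Once

**Theorem 4.** *Suppose that $|a_j|\le1$ for all $j$ and that $A\mathbf 1=0$. There is a walk in $\{0,1\}^n$ from $\mathbf 0$ to $\mathbf 1$ along which $\|Az\|_\infty\le200$.*

This theorem contains the Komlós conjecture. Given any $n$ columns of norm at most one, append $N$ copies of $-A\mathbf 1/N$, where $N\ge n$ is even. When the walk uses exactly half of the copies, the signs $2z_j-1$ on the original columns have discrepancy at most 400.

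Several ingredients below come from Guo, Fang and Lu (2026b). These are the removal of dominant entries, the weighted Gram matrix with its diagonal and rank-one terms, and the dimension count in Lemma 8. They in turn credit the concave correction and the row barriers to Bansal and Jiang and to Guillen and Kobzar. Holding heavy rows fixed goes back to Beck and Fiala (1981). Our changes make the data depend only on the face, as Lemma 3 requires. We give all the proofs.

Until the proof of Theorem 4, replace $A$ by the matrix obtained by stacking $A/\sqrt2$ on $-A/\sqrt2$. The hypotheses are unchanged, and it suffices to bound the rows from above. Write $A_i$ for row $i$, and put

$$\|A_i\|_T=\Big(\sum_{j\in T}a_{ij}^2\Big)^{1/2}.$$

Call a set $T$ *spread* for row $i$ if $0<|a_{ij}|\le\|A_i\|_T/4$ for every $j\in T$. The empty set is spread, and a union of spread sets is spread. Every set $J$ therefore has a largest spread subset $T_i(J)$, which we call its *core*. The core is monotone in $J$. Moreover,

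$$\sum_{j\in J\setminus T_i(J)}|a_{ij}|\le8\big(\|A_i\|_J-\|A_i\|_{T_i(J)}\big). \tag{5}$$

To prove (5), start with $T=J$ and repeatedly delete an index that violates the spread condition. No index of the core is ever deleted, so the process stops at the core. Deleting a nonzero entry lowers the norm by at least $a_{ij}^2/(2\|A_i\|_T)\ge|a_{ij}|/8$. Summing these decreases gives (5).

For a face $F$ with free set $J$, write $T_i=T_i(J)$ and $\sigma_i=\|A_i\|_{T_i}$. Define the *load* of row $i$ by

$$
\psi_i^F(z)=A_iz+\sum_{j\in J\setminus T_i}(a_{ij}^+-a_{ij}z_j)+9\sigma_i+\frac4{\sigma_i}\sum_{j\in T_i}a_{ij}^2z_j(1-z_j).
$$

If $T_i$ is empty, the last term is zero and the load is constant on the affine hull of $F$.

**Lemma 6.** *For $z\in F$,*

$$A_iz\le\psi_i^F(z)\le A_iz+10\|A_i\|_J.$$

*If $z$ lies in a face $F'\subseteq F$, then $\psi_i^{F'}(z)\le\psi_i^F(z)$.*

*Proof.* Each term $a_{ij}^+-a_{ij}z_j$ lies in $[0,|a_{ij}|]$, and the last term of the load lies in $[0,\sigma_i]$. The first statement now follows from (5).

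Use primes for the data of $F'$. We have $T_i'\subseteq T_i\cap J'$, so $T_i'$ is also the core of $T_i\cap J'$. By (5), the first sum in the load increases by at most $8(\sigma_i-\sigma_i')$.

Put $\mathcal E=4\sum_{j\in T_i}a_{ij}^2z_j(1-z_j)$, and define $\mathcal E'$ likewise. Then $\mathcal E'\le\mathcal E$ and $\mathcal E'\le(\sigma_i')^2$. If $\sigma_i'>0$, it follows that

$$\sigma_i'+\mathcal E'/\sigma_i'\le\sigma_i+\mathcal E'/\sigma_i\le\sigma_i+\mathcal E/\sigma_i.$$

If $\sigma_i'=0$, the left side is interpreted as zero and the conclusion is immediate. The remaining term $8\sigma_i$ in the load pays for the increase in the first sum. $\square$

Call row $i$ *heavy* on $F$ if $\|A_i\|_J>2$, and *light* otherwise. Define

$$
V_F=\{z\in\operatorname{aff}F:A_iz=0\text{ for all heavy }i\},\qquad Q_F=F\cap V_F.
$$

A light row has *slack* $s_i(z)=124-\psi_i^F(z)$. Let $O_F$ be the open subset of $V_F$ on which all slacks are positive. On $O_F$, give each light row the weight

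$$w_i=\tfrac14(104/s_i)^4.$$

The following vectors and matrices are indexed by $\{0\}\cup J$, where 0 is an extra index.

- The vector $q_i$ has entries $a_{ij}^2$ on $T_i$ and zero elsewhere.
- The vector $u$ has $u_0=2$ and $u_j=n^{-1/2}$ for $j\in J$.
- The diagonal matrix $D$ has $D_{00}=0$ and $D_{jj}=\sum_{i\text{ heavy}}a_{ij}^2\le1$.

Put

$$B=\sum_{i\text{ light}}w_iq_iq_i^{\mathsf T},\qquad M_F=uu^{\mathsf T}+D+B.$$

All entries of $M_F$ are positive. Its largest eigenvalue $\mu_F(z)$ is therefore simple, has a positive eigenvector, and is smooth on $O_F$. Finally, let

$$\Phi_F(z)=\mu_F(z)-|z|^2/n,\qquad\Omega_F=\{z\in Q_F\cap O_F:\Phi_F(z)<7\}.$$

For $z\in\Omega_F$, these definitions and Lemma 6 give

$$4\le\mu_F(z)<8\qquad\text{and}\qquad A_iz<124\ \text{ for every }i. \tag{6}$$

**Lemma 7.** *The segment from $\mathbf 0$ to $\mathbf 1$ lies in $\Omega_{[0,1]^n}$. For all faces $F'\subseteq F$, we have $\Omega_F\cap F'\subseteq\Omega_{F'}$.*

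*Proof.* Suppose that row $i$ is light on a face with free set $J$, and that $A_iz=0$ at a point $z$ of that face. Lemma 6 gives $s_i\ge104$, and so $w_i\le\frac14$. Since $\sigma_i\le2$, the Cauchy–Schwarz inequality gives

$$w_i\langle q_i,\xi\rangle^2\le\sum_{j\in J}a_{ij}^2\xi_j^2\qquad\text{for every }\xi. \tag{7}$$

On the segment from $\mathbf 0$ to $\mathbf 1$ we have $Az=0$. Thus all slacks are positive there and $D+B\preceq I$. It follows that $\mu_{[0,1]^n}\le|u|^2+1=6$, which proves the first statement.

Now let $z\in\Omega_F\cap F'$. Let us compare the rows on the two faces.

- A row that is heavy on $F'$ is heavy on $F$. It vanishes at $z$ and makes the same diagonal contribution on the free set of $F'$.
- A row that is light on $F$ stays light. Its slack does not decrease, by Lemma 6, so neither its weight nor any entry of $q_i$ increases.
- A row that is heavy on $F$ and light on $F'$ vanishes at $z$. It has positive slack on $F'$ and satisfies (7) there.

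In particular, $z\in Q_{F'}\cap O_{F'}$. Let $\xi$ be the positive unit top eigenvector of $M_{F'}$, extended by zeros. In each of the three cases, the row contributes no more to $\xi^{\mathsf T}M_{F'}\xi$ than to $\xi^{\mathsf T}M_F\xi$. Hence $\mu_{F'}(z)\le\mu_F(z)$, and $z\in\Omega_{F'}$. $\square$

**Lemma 8.** *Let $d=\dim F\ge24$ and $z\in\Omega_F$. The Hessian of $\mu_F$ at $z$ is negative semidefinite on some two-dimensional subspace parallel to $V_F$.*

*Proof.* Write $M=M_F(z)$ and $\mu=\mu_F(z)$, and let $\xi$ be the unit top eigenvector. Sums over $i$ run over the light rows with nonempty core, since the other light rows contribute nothing to $M$. Dots denote derivatives along a direction $h\in\mathbb R^J$.

The gradient $g_i$ of $\psi_i^F$ along $F$ is supported on $T_i$, where

$$g_{ij}=a_{ij}+4a_{ij}^2(1-2z_j)/\sigma_i.$$

The spread condition gives $g_{ij}^2\le4q_{ij}$. We also have

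$$\dot s_i=-\langle g_i,h\rangle,\qquad\ddot s_i=\frac8{\sigma_i}\sum_jq_{ij}h_j^2.$$

Differentiating $w_i$ twice yields

$$
\ddot w_i+\frac{2\dot w_i^2}{w_i}
=\frac{w_i}{s_i^2}\Big(52\langle g_i,h\rangle^2-\frac{32s_i}{\sigma_i}\sum_jq_{ij}h_j^2\Big). \tag{8}
$$

Since $B\preceq M$, evaluating $B$ on the indicator vector of $J$ gives

$$\sum_iw_i\sigma_i^4\le\mu d. \tag{9}$$

We impose four families of homogeneous linear conditions on $h$.

**Heavy rows.** Require $A_ih=0$ for every heavy row. Since $\sum_i\|A_i\|_J^2\le d$ when the sum is taken over all rows, there are at most $d/4$ such conditions.

**Tight rows.** Call a light row *tight* if $s_i<26\sigma_i$, and require $\langle g_i,h\rangle=0$ for every tight row. A tight row has $w_i\sigma_i^4>64$. By (6) and (9), there are at most $d/8$ of them. For these rows, (8) is nonpositive.

**Large eigenvalues.** Require $\dot M\xi$ to be orthogonal to every eigenvector of $M$ whose eigenvalue exceeds $\mu/2$. The spread condition and (9) give

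$$\operatorname{tr}B\le\frac1{16}\sum_iw_i\sigma_i^4\le\frac{\mu d}{16}.$$

Thus $B$ has at most $d/4$ eigenvalues above $\mu/4$. We have $M\preceq uu^{\mathsf T}+I+B$ and $1+\mu/4\le\mu/2$. By eigenvalue interlacing, there are at most $1+d/4$ conditions in this family.

**The remaining rows.** For rows that are not tight, put $\omega_i=52w_i\langle q_i,\xi\rangle^2/s_i^2$. Summing over these rows, define matrices indexed by $J$:

$$G=\sum_i\omega_ig_ig_i^{\mathsf T},\qquad H=\sum_i\omega_i\operatorname{diag}(q_i).$$

Then $G_{jj}\le4H_{jj}$, so $G$ vanishes in every row and column for which $H_{jj}=0$. On the other coordinates, $H^{-1/2}GH^{-1/2}$ has trace at most $4d$, and hence at most $d/4$ eigenvalues above 16. Require $H^{1/2}h$ to be orthogonal to the corresponding eigenvectors. These conditions, at most $d/4$ in number, ensure that

$$h^{\mathsf T}Gh\le16\,h^{\mathsf T}Hh.$$

Altogether there are at most $1+7d/8\le d-2$ conditions. It remains to show that $\ddot\mu\le0$ for every $h$ satisfying them.

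By the third family, there is a vector $y$ in the span of the eigenvectors with eigenvalues at most $\mu/2$ such that $(\mu I-M)y=\dot M\xi$. The second-order perturbation formula for a simple eigenvalue reads

$$\ddot\mu=\xi^{\mathsf T}\ddot M\xi+2\langle\dot M\xi,y\rangle.$$

The location of $y$ gives

$$\langle\dot M\xi,y\rangle=y^{\mathsf T}(\mu I-M)y\ge y^{\mathsf T}My\ge y^{\mathsf T}By.$$

Therefore

$$
\begin{aligned}
\langle\dot M\xi,y\rangle
&\le2\langle\dot M\xi,y\rangle-y^{\mathsf T}By\\
&=\sum_i\big(2\dot w_i\langle q_i,\xi\rangle\langle q_i,y\rangle-w_i\langle q_i,y\rangle^2\big)
\le\sum_i\frac{\dot w_i^2}{w_i}\langle q_i,\xi\rangle^2.
\end{aligned}
$$

Rows that are not tight have $32s_i/\sigma_i\ge52\cdot16$. Using (8), we conclude that

$$
\ddot\mu\le\sum_i\Big(\ddot w_i+\frac{2\dot w_i^2}{w_i}\Big)\langle q_i,\xi\rangle^2
\le h^{\mathsf T}Gh-16\,h^{\mathsf T}Hh\le0.\qquad\square
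$$

*Proof of Theorem 4.* We apply Lemma 3 with $d_0=23$. Its condition (a) follows from Lemma 7. To verify (b), let $\dim F\ge24$ and assume that $\Omega_F$ is nonempty.

If $V_F$ misses the relative interior of $F$, then $\Omega_F\subseteq\partial F$. Since $\Omega_F$ is open in the polytope $Q_F$, any path in it can be replaced by a polygonal one, and (b) holds.

Otherwise $Q_F$ has affine hull $V_F$ and relative boundary $Q_F\cap\partial F$. We check the hypotheses of Theorem 2 for $\Phi_F$ with $c=7$.

On $\Omega_F$ we have $w_i|q_i|^2\le\mu_F<8$. The slack of each light row with nonempty core is thus bounded away from zero, and the other slacks are positive constants. The sets $X_t$ are therefore closed in $Q_F$, which proves (i).

At each point of $\Omega_F$, Lemma 8 gives a two-dimensional subspace on which the Hessian of $\Phi_F$ is at most $-(2/n)I$. By continuity, it is at most $-(1/n)I$ on that subspace at all nearby points. This proves (ii) with $\kappa=1/(2n)$, and (b) follows from Theorem 2.

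Lemmas 3 and 7 now give a sequence of faces $F_1,\dots,F_L$ of dimension at most 23, each with $\Omega_{F_l}$ nonempty. The first contains $\mathbf 0$ and the last contains $\mathbf 1$. Consecutive faces intersect, so they share a vertex.

Return to the original matrix $A$. By (6), each $F_l$ contains a point $z$ with $\|Az\|_\infty<124\sqrt2$. Every vertex $x$ of $F_l$ then satisfies

$$\|Ax\|_\infty<124\sqrt2+23<200.$$

Walking through the faces in order completes the proof. $\square$

## 7 Proof of Main Result

We first transfer Theorems 3 and 4 from the cube to the state space of **IP**.

**Lemma 9.** *Suppose that $\Delta\le1$. Let $x,y\in\mathcal S$, and let $L$ be the segment from $Ax$ to $Ay$.*

*(a) For any nonempty closed convex set $K'\subseteq\mathbb R^m$, there is a walk from $x$ to $y$ along which*

$$\operatorname{dist}_2(Az,K')^2\le\max\{\operatorname{dist}_2(Ax,K')^2,\operatorname{dist}_2(Ay,K')^2\}+\frac{m+3}4.$$

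*(b) There is a walk from $x$ to $y$ along which $\operatorname{dist}_\infty(Az,L)\le200$.*

*Proof.* Assume that $x\ne y$. Write $y-x=e_1+\dots+e_N$ as a sum of $N=\|y-x\|_1$ signed coordinate vectors. The map $\zeta\mapsto x+\sum_l\zeta_le_l$ sends $\{0,1\}^N$ into $\mathcal S$ and sends walks to walks.

Part (a) is Theorem 3 for the columns $Ae_l$ and the set $K'-Ax$.

For (b), append $N$ copies of $-A(y-x)/N$ to these columns. All $2N$ columns have norm at most one, and they sum to zero. Apply Theorem 4 and ignore the moves in the appended coordinates. At every resulting state $z$, there is an $s\in[0,1]$ with $\|Az-Ax-sA(y-x)\|_\infty\le200$. $\square$

*Proof of Theorem 1.* We begin with the upper bounds. Let $x$ be a nonglobal local minimum and let $y\in\mathcal G^*$, so that $p(y)=0$. If some walk from $x$ to $y$ satisfies $p\le p(x)+C$, then $P(x)\le C$ by the definition of depth.

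For $p=p_2^2$, Lemma 9(a) with $K'=K$ gives $C=(m+3)/4$.

Each $p_r$ is a convex function of $Az$ that is 1-Lipschitz in the $\ell_r$ norm. Hence

$$p_r(z)\le p_r(x)+\operatorname{dist}_r(Az,L).$$

Lemma 9(a) with $K'=L$ gives $C=\frac12\sqrt{m+3}$ for $r=2$. Since $\|\cdot\|_1\le\sqrt m\,|\cdot|$, it also gives $C=\frac12\sqrt{m(m+3)}$ for $r=1$. Lemma 9(b) gives $C=200$ for $r=\infty$.

For the lower bounds, we use a construction of the kind behind the classical lower bound for orderings in §1.1. Suppose first that $m\ge2$. Let $N$ be a large odd integer, and put

$$\alpha=\sqrt{1-\frac{m-1}{4N^2}}.$$

Take binary variables $z_1,\dots,z_{2N}$ and $y_2,\dots,y_m$, subject to

$$
\alpha\sum_{j=1}^{2N}(-1)^jz_j=0,\qquad
y_i-\frac1{2N}\sum_{j=1}^{2N}z_j=0\quad(i=2,\dots,m).
$$

Every column has norm one, and the only feasible states are $\mathbf 0$ and $\mathbf 1$. Let $f$ be minus the sum of the variables. Then $\mathbf 0$ is a nonglobal local minimum, and $\mathbf 1$ is the only state of lower level.

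Every walk from $\mathbf 0$ to $\mathbf 1$ visits a state with $\sum_jz_j=N$. Since $N$ is odd, the first equation is violated there by at least $\alpha$. Each of the other equations is violated by exactly $\frac12$. At this state,

$$p_2^2\ge\alpha^2+\frac{m-1}4,\qquad p_1\ge\alpha+\frac{m-1}2,\qquad p_\infty\ge\alpha.$$

Letting $N\to\infty$ proves all the lower bounds. For $m=1$, use the same program with $N=1$ and $\alpha=1$. $\square$

We record two further consequences.

**Sparse constraints.** Suppose that the entries of $A$ lie in $[-1,1]$ and that each variable appears in at most $t$ constraints. By Theorem 1(b) and scaling, $P^*\le200\sqrt t$ for the penalty $p_\infty$.

This order is sharp. Let $t\ge2$ be a power of two, and let $A$ be a normalized Hadamard matrix of order $t$ with its row of ones deleted. The only binary solutions of $Az=0$ are $\mathbf 0$ and $\mathbf 1$. Every binary $z$ with $t/2$ ones has $|Az|^2=t^2/4$, and so $\|Az\|_\infty\ge\frac12\sqrt t$. With the objective $-\sum_jz_j$, this gives $P^*\ge\frac12\sqrt t$.

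**Finite pressure.** Suppose that $f$ is linear. Append its coefficients to $A$ as an extra row, and let $\Delta'$ be the largest column norm of the enlarged matrix. For any fixed $\lambda\ge0$, the function $f+\lambda p_\infty$ is a convex function of $(f(z),Az)$ and is $(1+\lambda)$-Lipschitz in the maximum norm. By Lemma 9(b), each nonglobal local minimum of $f+\lambda p_\infty$ has depth at most $200(1+\lambda)\Delta'$ in the sense of Hajek (1988). For linear objectives, the bound thus also covers the early part of compression, when the order of the states is still changing.

## 8 Conclusion

For bounded integer programs with linear constraints and unit moves, the penalty depth in the convergence condition of compressed annealing can be bounded from the constraint matrix alone. With columns of norm at most one, its worst-case value is exactly $(m+3)/4$ for the quadratic penalty, and it is at most an absolute constant for the largest-violation penalty. These values give logarithmic schedules that converge on every instance in the class.

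Our walks may change a variable many times, and we have no polynomial bound on their length. We do not know whether walks of polynomial length achieve the same bounds, or whether orderings do. It also remains to determine $\sup_m\bar P_m(p_\infty)$, which we have placed only between 1 and 200.
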